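# The gap of multi-term relaxations for logical pattern generation from numerical data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Multi-term relaxations for LAD pattern generation bound the sum of several objective terms whenever no pattern covers two of the corresponding observations. This paper studies the relaxation that contains all such inequalities, for $m$ positive observations with $d$ numerical attributes binarized at all cutpoints. For $d=2$, its worst-case integrality gap is $m^{\Theta(1/\log\log m)}$. For every fixed $d\ge3$, the gap is polynomial in $m$, with exponent $1-\Theta(1/d)$. The planar result settles an open problem in discrete geometry: the least independence number of the Hasse diagram, or of the rectangle Delaunay graph, of $m$ points in general position is $m^{1-\Theta(1/\log\log m)}$.

**Keywords** Logical analysis of data · Multi-term relaxation · Integrality gap · Hasse diagram · Delaunay graph · Conflict-free coloring

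## 1 Introduction

Logical Analysis of Data (LAD) classifies observations by patterns, which are conjunctions of literals that hold for some $+$ data and for no $-$ data. Let $S^+$ and $S^-$ index the two types of observations $A_i\in\mathbb R^d$, and let $m=|S^+|$. We assume that no $+$ observation equals a $-$ observation. The data are binarized as in [5], with a cutpoint between every two consecutive values of each attribute, and all cutpoints are kept. A pattern is then an axis-parallel box without $-$ data [9].

Let $\mathcal N$ index the literals, let $j^c$ be the negation of $j$, and let $J_i$ be the set of literals that are false on $A_i$. For weights $c_i\ge0$, pattern generation is the 0–1 multilinear program [16]

$$\text{(PG)}:\quad \max\Big\{\sum_{i\in S^+}c_i\prod_{j\in J_i}(1-x_j)\ \Big|\ \sum_{j\in J_l}x_j\ge1\ \ (l\in S^-),\ \ \mathbf x\in\{0,1\}^{\mathcal N}\Big\}.$$

The McCormick relaxation replaces the $i$-th product by a variable $y_i$ with $y_i\le1-x_j$ for $j\in J_i$. Yan and Ryoo [17] used stars in a Hamming distance graph to merge many of these inequalities into one of the form

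$$\sum_{i\in U}y_i\le1-x_j. \tag{1}$$

They also used

$$x_j+x_{j^c}\le1,\qquad y_i\le\sum_{j\in J_l\setminus J_i}x_j\quad(i\in S^+,\ l\in S^-). \tag{2}$$

Their later paper [18] draws further inequalities from cliques in other graphs. The average root gaps reported in [17], mostly on numerical data, remain between 20% and 86%. We ask how far any choice of the sets $U$ can go.

Call $U\subseteq S^+$ a *clique* if no pattern covers two of its members. Inequality (1) can be valid only for a clique. The *clique relaxation* has variables in $[0,1]$ and consists of the constraints of (PG), the inequalities (2), every valid inequality (1), and $\sum_{i\in U}y_i\le1$ for every clique $U$. It is at least as tight as each relaxation in [17]. Let $\Gamma_d(m)$ be the supremum of the ratio of its value to that of (PG), over all datasets and nonzero weights. We prove

$$\Gamma_2(m)=m^{\Theta(1/\log\log m)}$$

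and, for fixed $d\ge3$ and $r=\lfloor d/3\rfloor$,

$$\Omega_d\big(m^{1-15/(r+15)}\big)\le\Gamma_d(m)\le O_d\big(m^{1-1/d}\log^2m\big).$$

The lower bounds hold with unit weights and $|S^-|=m$.

With an unrestricted number of Boolean attributes, cliques are known to give poor bounds on DNF size [11]. For fixed $d$, our question turns out to be governed by the *box-Delaunay graph* of a point set, which joins two points when their bounding box contains no third one. Its independence number has been studied since Even, Lotker, Ron and Smorodinsky [10] introduced conflict-free coloring. In the plane, the best general lower bound we know of is $\Omega(m^{0.632})$, due to Chan [7], who built on [2]. Chen, Pach, Szegedy and Tardos [8] showed that the value for random points is $o(m)$. Jin, Kwan and Lichev [13] determined it to be $\Theta(m\log\log m/\log m)$, and $m/(\log m)^{d-1+o(1)}$ in dimension $d$.

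The authors of [13] ask whether random points are essentially the worst case, and they list as open whether the planar value is always $m^{1-o(1)}$. We answer the first question negatively and the second affirmatively. We also show that the bound $m^{1-o(1)}$ fails in dimension three. Hasse diagrams with a polynomially small independence ratio were known without a bound on the dimension [15].

Section 2 proves these results. Section 3 illustrates the three-dimensional construction, and Sect. 4 concludes.

## 2 Main results

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1** A set of $+$ data is *coverable* if one pattern covers it or, equivalently, if its closed bounding box contains no $-$ observation. For $X\subseteq S^+$, let $\omega(X)$ and $\kappa(X)$ be the largest sizes of a coverable subset and of a clique in $X$.

**Definition 2** Points are in *general position* if no two agree in any coordinate. Write $p\prec q$ if $p$ is smaller in every coordinate. The *Hasse diagram* joins $p\prec q$ when no point $z$ satisfies $p\prec z\prec q$, and $q$ is then an *upper neighbor* of $p$.

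The Hasse diagram is a subgraph of the box-Delaunay graph. Deleting points preserves the edges among the remaining ones. We may also replace each point by a tiny antichain, whose members we call *twins*. If $pq$ was a Hasse edge, every twin of $p$ is then adjacent to every twin of $q$.

### 2.1 From the gap to empty boxes

**Proposition 1** *Let $P_1,\dots,P_r$ be point sets in general position, in dimensions $d_1,\dots,d_r\ge2$, each labeled by $[m]$. Suppose that every set of labels that is independent in all $r$ Hasse diagrams has size at most $\kappa$. Then $\Gamma_d(m)\ge m/(4r\kappa)$ for $d\ge d_1+\dots+d_r$.*

*Proof* Replace all coordinates by their ranks, and let $A_i$ concatenate the $r$ points labeled $i$. Obtain a $-$ observation $A_i^-$ by adding $1/3$ to the first coordinate of each block and subtracting $1/3$ from the second. Make any remaining attributes constant.

For $i\in X$, the bounding box of $X$ contains $A_i^-$ unless $A_i$ has the largest first coordinate or the smallest second coordinate in some block. Hence a pattern covers at most $2r$ observations.

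If $p\prec q$ is a Hasse edge in one block, its box in that block contains none of the shifted points. The pair is therefore coverable, and so every clique has size at most $\kappa$. Consequently $x_j=1/2$ and $y_i=1/(2\kappa)$ satisfy the clique relaxation. With unit weights, this solution has value $m/(2\kappa)$. □

**Proposition 2** *If $|X|\le\Phi\,\omega(X)\kappa(X)$ for all $X\subseteq S^+$, the gap of the dataset is at most $1+4\Phi(1+\log m)^2$.*

*Proof* Scale the optimum of (PG) to 1, so that $c_i\le1$, and let $\mathbf y$ be feasible for the relaxation. Terms with $c_i\le1/m$ or $y_i\le1/m$ contribute at most 1 in total. The others form at most $(1+\log m)^2$ classes $X$ with $2^{-a-1}<c_i\le2^{-a}$ and $2^{-b-1}<y_i\le2^{-b}$. Such a class has $\omega(X)\le2^{a+1}$ and $\kappa(X)\le2^{b+1}$, so it contributes at most $4\Phi$. □

When applying Proposition 2, we put $X$ in general position by passing to ranks and breaking ties arbitrarily. A subset whose bounding box in ranks contains more than $\omega(X)$ points of $X$ is not coverable.

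### 2.2 Two attributes: the upper bound

**Theorem 1** *The Hasse diagram of any $s$ points in general position in the plane has an independent set of size at least $s^{1-O(1/\log\log s)}$.*

*Proof* Let $s$ be large, $\tau=\lceil\log s\rceil+1$ and $h=\lceil\log s/\log\tau\rceil$, so that $\sqrt\tau\le h<\tau$. For $a=0,\dots,h$, divide the points from left to right into *slabs* of level $a$, each with $\tau^a$ points except possibly the last.

*Step 1 (Tracks).* Within a slab, let the successor of $q$ be the lowest point above and to the left of $q$, if there is one. This defines a rooted forest, whose directed paths we call *staircases*. They have three properties.

i) A staircase is an antichain.

ii) A staircase of level $a$ meets a slab of level $a-1$ in consecutive points, and these form a staircase of that slab.

iii) If $p$ lies to the left of a slab, its upper neighbors in the slab lie on one staircase.

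For ii), a successor that stays in the smaller slab is also the successor there. For iii), the upper neighbors are minimal among the points of the slab above $p$, and these minimal points are obtained by following successors from the lowest one.

Use the heavy path decomposition [14] to partition each forest into staircases, called *tracks*, so that every staircase meets at most $\tau$ tracks, each in consecutive points. Tracks of different levels are regarded as different objects. Let $T_a(q)$ be the track of level $a$ through $q$. Let $w_a$ be the word listing this track from $q$ to its upper end, and let $\lambda_{ab}\ge1$ be the length of the longest common prefix of $w_a$ and $w_b$.

Call $q$ *good* if

$$\lambda_{a-1,a}\ge|T_a(q)|/(2\tau^3),\qquad a=1,\dots,h. \tag{3}$$

By ii), a track $T$ of level $a$ consists of at most $\tau^2$ intervals of tracks of level $a-1$. The $k$-th point from the upper end of an interval has $\lambda_{a-1,a}\ge k$. Thus at most $|T|/(2\tau)$ points of $T$ violate (3) at level $a$, and at least $s/2$ points are good.

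*Step 2 (Choosing a few levels).* Fix a good point $q$. Give a word of length $k\ge2$ the weight $\log(k/(k-1))$, and a word of length one the weight 0. Let $E$ be the total weight of the distinct prefixes of $w_0,\dots,w_h$. If the words are listed in any order starting with $w_0=(q)$, then $w_a$ contributes new prefixes of weight

$$\log\big(|w_a|/\max_b\lambda_{ab}\big),$$

where $b$ ranges over the earlier words. The natural order and (3) give $E\le h\log(2\tau^3)$.

Now list the words greedily, always choosing the largest contribution, and let $g_1,\dots,g_h$ be the contributions after $w_0$. Their sum is $E$, while $\sum_{L\le\sqrt\tau}1/L\ge\frac12\ln\tau$. Hence some $L\le\sqrt\tau$ satisfies

$$Lg_L\le H:=\frac{2h\log(2\tau^3)}{\ln\tau}=O\Big(\frac{\log s}{\log\log s}\Big).$$

Let $\Lambda(q)$ be the levels of the first $L$ words, counting $w_0$. No word contributes more than $g_L$ after these. Also, $|w_a|\ge|T_a(q)|/(2\tau^3)$ by (3). Therefore, for every level $a$, some $b\in\Lambda(q)$ satisfies

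$$|T_a(q)\cap T_b(q)|\ge|T_a(q)|/D,\qquad D:=2\tau^32^{H/L}. \tag{4}$$

Choose a set $Y$ of at least $s/(2\sqrt\tau)$ good points with the same $L$.

*Step 3 (Sampling).* Mark each track independently with probability $\pi=1/(2\tau^4D)$. Call $q\in Y$ *active* if $T_b(q)$ is marked for all $b\in\Lambda(q)$. This happens with probability $\pi^L$.

Fix $p\in Y$. The points to its right form at most $\tau^2$ slabs, so by iii) its upper neighbors lie on at most $\tau^3$ tracks. For each such track $T$, at most $D$ tracks of any one level meet $T$ in $|T|/D$ or more points. By (4), there is a fixed family of at most $\tau^4D$ tracks, each containing an upper neighbor of $p$, one of which must be marked for any upper neighbor to be active. By i), none of these tracks contains $p$.

Thus, with probability at least $\pi^L/2$, the point $p$ is active and has no active upper neighbor. The points with this property form an independent set of expected size at least $|Y|\pi^L/2$. Finally,

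$$\log\pi^{-L}=L\log(4\tau^7)+H=O(\log s/\log\log s). \qquad\square$$

Apply Theorem 1, reflect the resulting subset in a vertical line, and apply it again. This gives the same bound for box-Delaunay graphs. To return to cliques, we split a rectangle at a halving line, as in [1].

**Corollary 1** $\Gamma_2(m)\le m^{O(1/\log\log m)}$.

*Proof* Let $X\subseteq S^+$, $s=|X|$ and $\omega=\omega(X)$. Halve $X$ recursively by vertical lines. At each halving, consider two points $p,q$ of the same half, with $p$ nearer to the line. Join them if the smallest rectangle containing both and reaching the line has at most $\omega$ points of $X$.

For fixed $q$ and a fixed halving, the joined points $p$ above $q$ lie in one such rectangle, and so do those below $q$. The graph therefore has average degree at most $4\omega\lceil\log s\rceil$. By Turán's theorem, it has an independent set $X'$ of size at least $s/(1+4\omega\lceil\log s\rceil)$.

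The first line that separates three points of $X'$ leaves two of them on one side. Hence their bounding box has more than $\omega$ points of $X$. It follows that every independent set of the box-Delaunay graph of $X'$ is a clique. Proposition 2 now applies with $\Phi=m^{O(1/\log\log m)}$. □

### 2.3 Two attributes: a matching construction

We repeatedly square both the independence ratio and the number of points, paying an extra factor in size that is polynomial in the inverse ratio. This accounting resembles that of the generator in [12]. The arrangement into rows and columns was used for upper bounds in [2,7].

We identify $U\subseteq[n]^2$ with its 0–1 matrix, so that $f^{\mathsf T}Ug=\sum_{(i,j)\in U}f_ig_j$.

**Definition 3** An *ensemble* with parameters $(n,\rho,\delta,\Delta,R)$ is a random set $P\subseteq[n]^2$ in general position, together with a spanning subgraph $G$ of its Hasse diagram. Both are determined by finitely many independent, finitely valued random variables, called *gates*, and the following hold.

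(E1) Every position belongs to $P$ with probability $\rho/n$.

(E2) For all $f,g\in\mathbb R^n_+$, we have $\mathbb E\max_U f^{\mathsf T}Ug\le\delta\|f\|\|g\|$, where $U$ ranges over the independent sets of $G$.

(E3) Every position *uses* a fixed set of at most $\Delta$ gates. These determine whether it belongs to $P$, and the gates used by two positions determine whether they form an edge. In every outcome, each gate is used by at most $R$ points of $P$.

The definition is symmetric in the two coordinates.

**Lemma 1** *For every $\delta>0$, there is an ensemble with parameters $(n,1,\delta,1,n)$ for some $n\ge2$.*

*Proof* Let $P$ be the graph of a uniformly random permutation, viewed as one gate, and let $G$ be its Hasse diagram. By [8], the independence number $\alpha(G)$ is $O(n(\log\log n)^2/\log n)$ with probability tending to 1. Hence $\mathbb E\alpha(G)=o(n)$.

Call an entry of $f$ large if it exceeds $b\|f\|/\sqrt n$, and likewise for $g$. The large entries of $f$ sum to at most $\sqrt n\|f\|/b$, and all entries of $g$ sum to at most $\sqrt n\|g\|$. By (E1) and symmetry, the points involving a large entry have expected total weight at most $2\|f\|\|g\|/b$. Thus (E2) holds with the constant $2/b+b^2\mathbb E\alpha(G)/n$. Choose $b$ large and then $n$ large. □

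For an ensemble with $\delta\le1/4$, let

$$K=\lceil\delta^{-4}\rceil,\qquad B=\big\lceil3\Delta R\,\delta^{-2}\ln(2n\delta^{-2})\big\rceil.$$

The next lemma says that independent sets from $B$ copies cannot be concentrated on the same first coordinates.

**Lemma 2** *Take $B$ independent copies of the ensemble and fixed vectors $g_1,\dots,g_B\in\mathbb R^n_+$. With $U_a$ ranging over the independent sets of copy $a$,*

$$\mathbb E\max_{U_1,\dots,U_B}\Big\|\sum_aU_ag_a\Big\|^2\le C_0B\delta^2\log^2(1/\delta)\sum_a\|g_a\|^2,$$

*where $C_0$ is an absolute constant.*

*Proof* We use the following inequality [6, Theorem 6.19]. Let $Z\ge0$ be a function of independent variables, and let $Z_\gamma$ be its minimum over variable $\gamma$. If $\sum_\gamma(Z-Z_\gamma)^2\le vZ$ always holds, then

$$\Pr[Z\ge\mathbb EZ+t]\le\exp\big(-t^2/(2v\,\mathbb EZ+vt)\big).$$

For $t\ge\mathbb EZ$, the right-hand side is at most $e^{-t/(3v)}$.

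*Case 1 (0–1 vectors).* Let $N=\sum_a\|g_a\|^2$ and $u=\sum_aU_ag_a$. The entries of $u$ are at most $B$, and their sum is at most $N$. For nonempty $F\subseteq[n]$, let $Z^F=\sum_a\max_{U_a}\mathbf 1_F^{\mathsf T}U_ag_a$. By (E2),

$$\mathbb EZ^F\le\mu_F:=\delta\sqrt{BN|F|}.$$

The variable $Z^F$ is the largest size of an independent set within prescribed positions of the disjoint union of the copies. If $e_\gamma$ points of a largest such set use gate $\gamma$, then (E3) gives $Z^F-Z^F_\gamma\le e_\gamma\le R$ and $\sum_\gamma e_\gamma\le\Delta Z^F$. We may therefore take $v=\Delta R$ and obtain

$$\Pr\big[Z^F\ge2\mu_F+\delta^2B|F|\big]\le\big(\delta^2/(2n)\big)^{|F|}.$$

The union of these events has probability at most $\delta^2$, so it contributes at most $\delta^2BN$ to the expectation.

Outside this union, let $z\ge2\delta^2B$ and $F=\{i\mid u_i\ge z\}$. Then $z|F|\le2\mu_F+z|F|/2$, which gives $z^2|F|\le16\delta^2BN$. So each of the $O(\log(1/\delta))$ dyadic ranges of entries between $2\delta^2B$ and $B$ contributes at most $64\delta^2BN$ to $\|u\|^2$. Smaller entries contribute at most $2\delta^2BN$. Hence

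$$\mathbb E\max\|u\|^2=O\big(\delta^2BN\log(1/\delta)\big). \tag{5}$$

*Case 2 (General vectors).* Round the positive entries up to powers of two, at the cost of a factor 4. Write $g_a=\sum_k2^kg_a^k$, where the $g_a^k$ are 0–1 vectors with disjoint supports, and define $u^k$ and $N_k$ as in Case 1. Let $h=\lceil2\log(1/\delta)\rceil$.

In the expansion of $\|u\|^2$, bound the terms with $|k-k'|\le h$ by the arithmetic–geometric mean inequality. For $k'<k-h$, use $\langle u^k,u^{k'}\rangle\le BN_k$. This yields

$$\|u\|^2\le(2h+1)\sum_k4^k\|u^k\|^2+2\delta^2B\sum_k4^kN_k,$$

and (5) completes the proof. □

**Lemma 3** *An ensemble with $\delta\le1/4$ gives an ensemble with*

$$n'=n^2K^2B,\quad\rho'\ge\rho^2/32,\quad\delta'=C\delta^2\log^2(1/\delta),\quad\Delta'=2\Delta+3,\quad R'=\max\{KR,B\},$$

*where $C\ge1$ is an absolute constant.*

*Proof* All tuples below are ordered lexicographically. Let $I=[n]\times[K]$, and write $i=(i_0,i_1)$ for $i\in I$.

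*Construction.* To *expand* a copy of the ensemble, replace each point $(i_0,j_0)$ by the twins $(i,j)\in I^2$ with $i_1+j_1=\sigma$, where $\sigma$ is uniform in $\{2,\dots,2K\}$. A *row copy* has an independent gate $\sigma$ for each value of the second coordinate. A *column copy* has one for each value of the first coordinate. Twins inherit the edges of their original points. Each position of $I^2$ is occupied with probability $\rho/(n(2K-1))\le1/(nK)$.

Take independent row copies $P_{l,a}$ and column copies $P^{i,b}$ for $i,l\in I$ and $a,b\in[B]$. For each $(i,l)$, take one further gate $\beta_{il}$, a $B\times B$ array of independent Bernoulli variables of mean $1/B$. The position

$$\big((i,b,k),\ (l,a,j)\big)\in(I\times[B]\times I)^2$$

belongs to $P'$ exactly when

- $(i,j)\in P_{l,a}$;
- $(k,l)\in P^{i,b}$; and
- $\beta_{il}(a,b)=1$, and this is the only 1 in its row and in its column.

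Either coordinate of a point determines the other, so $P'$ is in general position. Join two points if they come from adjacent points of the same copy.

The points coming from $P_{l,a}$ are exactly the points of $P'$ in one horizontal band. They are ordered horizontally by $i$ and vertically by $j$. Their inherited edges are therefore Hasse edges of $P'$. The same holds for column copies and vertical bands.

By independence, (E1) holds with

$$\rho'=\rho^2\Big(\frac K{2K-1}\Big)^2\Big(1-\frac1B\Big)^{2B-2}\ge\frac{\rho^2}{32}.$$

A position uses at most $2\Delta$ old gates, two gates $\sigma$ and one array. Gates of these three kinds are used by at most $KR$, $K$ and $B$ points, respectively. This proves (E3).

*Verification of (E2).* Fix $f,g\ge0$. Let $g^*(i,l,a)=g(l,a,j)$ if $(i,j)\in P_{l,a}$, and let $f^*(i,l,b)=f(i,b,k)$ if $(k,l)\in P^{i,b}$. These values are zero if no such point exists.

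Let $W$ be independent in the new graph. In each copy, the original points with a twin appearing in $W$ form an independent set. Let $\xi(i_0,l,a)\in\{0,1\}$ indicate that this set for $P_{l,a}$ has a point with first coordinate $i_0$. Let $\eta(i,l_0,b)$ indicate that the set for $P^{i,b}$ has a point with second coordinate $l_0$. Then

$$f^{\mathsf T}Wg\le\sum_{i,l,a,b}\xi(i_0,l,a)\,\eta(i,l_0,b)\,g^*(i,l,a)\,f^*(i,l,b)\,\beta_{il}(a,b). \tag{6}$$

Split (6) into two parts by writing $\beta=1/B+(\beta-1/B)$.

The first part is at most $\mathcal G\mathcal F/B$, where

$$\mathcal G^2=\sum_{i,l}\Big(\sum_a\xi g^*\Big)^2,\qquad\mathcal F^2=\sum_{i,l}\Big(\sum_b\eta f^*\Big)^2.$$

Condition on the gates $\sigma$, and fix $l$ and $i_1$. Lemma 2 applies to the sum over $i_0$, with

$$g_a(j_0)=g\big(l,a,(j_0,\sigma_{l,a,j_0}-i_1)\big),$$

where entries out of range are zero. As $l$ and $i_1$ vary, each entry of $g$ occurs at most once. Thus $\mathbb E\max_W\mathcal G^2\le C_0B\delta^2\log^2(1/\delta)\|g\|^2$. The symmetric bound holds for $\mathcal F$. By Cauchy–Schwarz, the expected maximum of the first part is at most $C_0\delta^2\log^2(1/\delta)\|f\|\|g\|$.

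For the second part, note that a $\nu\times\nu$ random matrix $M$ with independent entries satisfies

$$\mathbb E\max_{\xi,\eta\in\{0,1\}^\nu}\xi^{\mathsf T}(M-\mathbb EM)\eta\le4\big(\nu\,\mathbb E\|M\|_F^2\big)^{1/2}, \tag{7}$$

where $\|\cdot\|_F$ is the Frobenius norm. Indeed, symmetrization by random signs costs a factor 2. Given $M$, each of the $4^\nu$ signed sums is sub-Gaussian with variance parameter at most $\|M\|_F^2$, so their expected maximum is at most $(2\ln4^\nu)^{1/2}\|M\|_F$.

Condition on all expanded copies and fix $(i_0,l_0)$. The numbers $g^*f^*\beta$ form a matrix with independent entries, with rows $(l_1,a)$ and columns $(i_1,b)$. Here $\xi$ depends only on the row and $\eta$ only on the column, so (7) applies with $\nu=KB$.

The row and column copies are independent, and each of their positions is occupied with probability at most $1/(nK)$. Hence the expected squared Frobenius norms of these $n^2$ matrices sum to

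$$\frac1B\sum_{i,l,a,b}\mathbb E[g^*(i,l,a)^2]\ \mathbb E[f^*(i,l,b)^2]\le\frac{\|f\|^2\|g\|^2}{B(nK)^2}.$$

By (7) and Cauchy–Schwarz, the expected maximum of the second part is at most $4K^{-1/2}\|f\|\|g\|\le4\delta^2\|f\|\|g\|$. This proves (E2). □

**Theorem 2** *There is an absolute constant $c>0$ such that, for all large $m$, some $m$ points in general position in the plane have a Hasse diagram with independence number at most $m^{1-c/\log\log m}$.*

*Proof* Start from Lemma 1 with a small constant $\delta_0$, and apply Lemma 3 repeatedly. With $\lambda_t=\log(1/\delta_t)$, we have

$$\lambda_{t+1}=2\lambda_t-2\log\lambda_t-\log C.$$

If $\lambda_0$ is large enough, induction gives

$$\lambda_0\ge2^{-t}\lambda_t\ge\lambda_0-\sum_{k\ge0}2^{-k-1}(2k+2\log\lambda_0+\log C)\ge6.$$

Also $\rho_t\ge32^{-(2^t-1)}$. Therefore $\delta_t/\rho_t\le2^{-2^t}$.

Next, $\Delta_t=O(2^t)$, $\log K_t=O(2^t)$ and $R_t\le n_t$. These imply $\log n_{t+1}\le4\log n_t+O(2^t)$, so $\log\log n_t=O(t+1)$. It follows that both $\log B_t$ and $\log R_{t+1}$ are at most $\log R_t+O(2^t)$, and hence both are $O(2^t)$. Consequently

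$$\log n_{t+1}=2\log n_t+O(2^t),\qquad\log n_t=O\big((t+1)2^t\big).$$

Choose the largest $t$ with $n_t\le m$. Since $n_t\ge2^{2^t}$ and $n_{t+1}>m$, we have $2^t=\Omega(\log m/\log\log m)$.

Taking $f=g=\mathbf 1$ gives $\mathbb E\alpha(G)\le\delta_tn_t$, whereas $\mathbb E|P|=\rho_tn_t$. Some nonempty outcome therefore has $\alpha(G)\le2^{-2^t}|P|$. Replace each point by $\lfloor m/|P|\rfloor$ or $\lceil m/|P|\rceil$ twins to obtain exactly $m$ points. This at most doubles the bound on the independence ratio. □

A coloring is *conflict-free* if every axis-parallel rectangle containing a point contains a point whose color is unique in that rectangle.

**Corollary 2** *We have $\Gamma_2(m)=m^{\Theta(1/\log\log m)}$. Moreover, among sets of $m$ points in general position in the plane:*

*i) the least independence number of the Hasse diagram, and that of the box-Delaunay graph, is $m^{1-\Theta(1/\log\log m)}$;*

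*ii) the largest number of colors needed for a conflict-free coloring is $m^{\Theta(1/\log\log m)}$.*

*Proof* The gap and i) follow from Theorems 1 and 2, Proposition 1 and Corollary 1.

For ii), follow [10] and repeatedly give a new color to a largest independent set of the box-Delaunay graph of the uncolored points. This takes $m^{O(1/\log\log m)}$ rounds. If the last color in a rectangle occurred there twice, a pair of that color with a minimal bounding box would have been an edge in that round. Conversely, a conflict-free coloring is a proper coloring of the box-Delaunay graph. □

### 2.4 Three or more attributes

A third attribute permits an explicit construction with a polynomial loss.

**Theorem 3** *For every $t\ge1$, there are $N=8^t$ points in general position in $\mathbb R^3$ whose Hasse diagram has independence number at most $(3/4)^{t/2}N\le N^{14/15}$.*

*Proof* A point is a pair $(z,k)$, where $z=(z_1,\dots,z_t)$, $z_j=(z_{j1},z_{j2})\in\{0,1\}^2$ and $k\in\{1,2\}^t$. Let $b_j=z_{j,k_j}$ be the bit selected by $k_j$. The coordinates of the point are its ranks in the lexicographic orders of the keys

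$$(z,k),\qquad(k_t,b_t,\dots,k_1,b_1,-z),\qquad(-k_t,b_t,\dots,-k_1,b_1,-z).$$

Fix $j$. Consider a class of points that agree in $k_j$, in $(k_i,b_i)$ for all $i>j$, and in all bits of $z$ preceding $z_{j,k_j}$. Split the class into $V_0$ and $V_1$ according to $b_j$. Each point of $V_0$ precedes each point of $V_1$ in all three orders. Any point between two such points belongs to the class, by the first two orders.

Both $V_0$ and $V_1$ are antichains. Indeed, two of their points with the same $k$ have the same selected bits, so the first two orders disagree on them. If their vectors $k$ differ, let $i<j$ be the last index at which they do. Their selected bits agree at all larger indices, so the last two orders disagree. Hence the Hasse diagram contains every edge between $V_0$ and $V_1$.

Let $U$ be independent, and write $e_i=(k_i,b_i)$. Define

$$u_j(z_1,\dots,z_j;\,e_{j+1},\dots,e_t)$$

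as the fraction of $(k_1,\dots,k_j)\in\{1,2\}^j$ for which $U$ has a point with all these data. With uniformly random arguments, $u_0\le1$ and $\mathbb Eu_t=|U|/N$.

Fix $z_1,\dots,z_{j-1}$ and $e_{j+1},\dots,e_t$. Let $v_{kb}$ be the value of $u_{j-1}$ at $e_j=(k,b)$, and let $v_k=\max_bv_{kb}$. Among the points of $U$ with the fixed data, those with $k_j=1$ share one value $\theta$ of $z_{j1}$. Those with $k_j=2$ and a given $z_{j1}$ share one value $\theta'(z_{j1})$ of $z_{j2}$. Therefore

$$u_j\le\tfrac12\big(v_1\mathbf 1[z_{j1}=\theta]+v_2\mathbf 1[z_{j2}=\theta'(z_{j1})]\big).$$

For uniform $z_j$, the two indicators are independent fair bits. Thus

$$\mathbb E_{z_j}u_j^2\le\tfrac18(v_1^2+v_2^2+v_1v_2)\le\tfrac3{16}(v_1^2+v_2^2)\le\tfrac34\,\mathbb E_{e_j}u_{j-1}^2.$$

Averaging over the fixed data and iterating gives $\mathbb Eu_t^2\le(3/4)^t$. The result follows by Cauchy–Schwarz, since $\frac16\log(4/3)>1/15$. □

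The next result limits the loss in every dimension.

**Theorem 4** *Let $X$ consist of $s$ points in general position in $\mathbb R^d$, and let $\omega\in[s]$. There are at least $2^{-2^d-1}(s/\omega)^{1/d}$ points of $X$ such that the bounding box of any two contains more than $\omega$ points of $X$.*

*Proof* Any $2^dk$ points contain two sets of size $k$ that are separated in every coordinate. To see this, halve them in the first coordinate. In each further coordinate, keep the lower half of the set with the smaller lower median and the upper half of the other set.

Repeating this gives a complete binary tree of depth $L=\lfloor d^{-1}\log(s/\omega)\rfloor$. Its nodes are nested sets, siblings are separated in every coordinate, and each leaf has $\omega$ points. Label each non-root node by the vector in $\{-,+\}^d$ that gives the direction toward its sibling. On the path to a leaf, call a node *final* if its label does not occur again further down. There are at most $2^d$ final nodes.

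Independently choose one child of every internal node at random, and keep a leaf if all its final nodes were chosen. Some outcome keeps at least $2^{L-2^d}$ leaves. Take one point from each.

The paths of two such points $p,q$ separate at a pair of siblings. One of these, say the node $Y$ containing $p$, was not chosen and so is not final for $p$. A deeper node on the path of $p$ has the same label. Its sibling lies inside $Y$, and hence between $p$ and $q$ in every coordinate. This sibling has at least $\omega$ points. □

**Corollary 3** *For fixed $d\ge3$ and $r=\lfloor d/3\rfloor$,*

$$\Omega_d\big(m^{1-15/(r+15)}\big)\le\Gamma_d(m)\le O_d\big(m^{1-1/d}\log^2m\big).$$

*Proof* Theorem 4 gives $\omega(X)\kappa(X)\ge2^{-2^d-1}|X|^{1/d}$. The upper bound follows from Proposition 2.

For the lower bound, we use a randomized graph product [4]. Take the set $V$ of Theorem 3 with the least $N$ such that $N^{1+r/15}\ge m$. Then $N\le8m^{15/(r+15)}$. Draw $m$ independent uniform tuples from $V^r$.

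A product of $r$ independent sets contains at most $N$ tuples in expectation. By the Chernoff bound, it contains $(r+6)N$ or more with probability at most $2^{-(r+6)N}$. There are at most $2^{rN}$ such products, so in some outcome each contains fewer than $(r+6)N$ tuples. In each factor, replace repeated points by twins. Proposition 1 applies with $\kappa=(r+6)N$. □

*Remark 1* The same point sets, together with Theorem 4 for $\omega=1$, show that the least independence number of a box-Delaunay graph in fixed dimension $d\ge3$ is $m^{\Theta(1/d)}$. □

*Remark 2* These gaps come from the class of inequalities, since a standard range tree [3] gives a small relaxation with a polylogarithmic gap. Let $\nu=\lceil\log m\rceil\ge1$, and let a *cell* be the set of $+$ data in a product of dyadic rank intervals. The data covered by a pattern form at most $(2\nu)^d$ cells. Introduce $w_Q\ge0$ for each nonempty coverable cell $Q$, and impose

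$$y_i\le\sum_{Q\ni i}w_Q,\qquad\sum_Qw_Q\le(2\nu)^d.$$

This relaxation has size $O(m(\nu+1)^d)$. Its gap is at most $(2\nu)^d$, because no coverable cell weighs more than the optimum. □

## 3 Illustrative example: the construction for three attributes

Table 1 lists the points of Theorem 3 for $t=1$. The $-$ observations are $A_i+(1/3,-1/3,0)$.

**Table 1** The $+$ observations for $t=1$

| $i$ | $z$ | $k$ | $b$ | $A_i$ |
|---|---|---|---|---|
| 1 | 00 | 1 | 0 | (1, 2, 6) |
| 2 | 00 | 2 | 0 | (2, 6, 2) |
| 3 | 01 | 1 | 0 | (3, 1, 5) |
| 4 | 01 | 2 | 1 | (4, 8, 4) |
| 5 | 10 | 1 | 1 | (5, 4, 8) |
| 6 | 10 | 2 | 0 | (6, 5, 1) |
| 7 | 11 | 1 | 1 | (7, 3, 7) |
| 8 | 11 | 2 | 1 | (8, 7, 3) |

The class with $k=1$ gives all four edges between $\{1,3\}$ and $\{5,7\}$. The classes with $k=2$ give the edges $\{2,4\}$ and $\{6,8\}$. Each of these pairs is coverable. For example, $[1,5]\times[2,4]\times[6,8]$ covers $A_1$ and $A_5$ and contains no $-$ observation.

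In contrast, the box of $A_1$ and $A_3$ contains $(4/3,5/3,6)$. Hence $y_1+y_3\le1-x_j$ is valid for the literal $j$ stating that the first attribute exceeds $7/2$.

For general $t$, a pattern still covers at most two $+$ observations, while the clique relaxation has value at least $\frac12(4/3)^{t/2}$. This estimate exceeds 2 only for $t\ge10$, so its content is asymptotic.

## 4 Conclusion

We measured the strength of the whole family of multi-term clique inequalities on numerical data binarized at all cutpoints. With two attributes, the worst-case gap is $m^{\Theta(1/\log\log m)}$, and the same expression governs conflict-free coloring for rectangles. From three attributes on, the gap is polynomial, and its exponent approaches 1 at the rate $\Theta(1/d)$.

The exact exponent for each $d\ge3$ and the constant in the planar exponent remain open. Our bounds concern the worst case and do not predict the gap on a given benchmark. They do show that no rule for selecting stars or cliques can match the guarantee of the relaxation in Remark 2.
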